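# Randomized Scores Attain the Optimal Convergence Exponent in Transplant Allocation with One Organ Type, but Not with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donor organs are allocated by scores, which rate each patient without reference to the rest of the waiting list. We determine how much this restriction costs in the model of Zou, Lederer and Rabinowitz, where health evolves as a Markov process that is inhomogeneous in waiting time. We assume one organ type, bounded transition rates, bounded life gains that are Lipschitz in waiting time, and a positive shadow price for organs. A score may use the patient's own record and lottery numbers drawn for patients and organs, and it may decline an organ. For every $\varepsilon>0$ and all large $\rho$, some score on a list with organ arrival rate $\rho^{1+\varepsilon}$ does as well per patient, up to $O(1/\rho)$, as the optimal allocation rule on a list with rate $\rho$ and the same supply ratio. Thus in every such model, down to order $1/\rho$, the best score and the optimal rule approach the fluid upper bound with the same exponent. This exponent is characterized by an optimization over two stopping times for a single patient. Every exponent in $[1/2,1)$ occurs, in examples where the index strategy of Zou et al. has exponent at most $1/2$. With two organ types the result fails: in an explicit model the optimal gap is $O(1/\rho)$, while every score has a gap of order at least $\rho^{-2/3}$.

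## 1. Introduction

### 1.1 Scores and the Upper Bound

Under a point system such as the Lung Allocation Score, each candidate receives a number computed from her own data, and an organ goes to the candidate with the largest number. An optimal allocation rule has far more freedom. It can compare two patients differently according to how many others are waiting and who is about to deteriorate. It solves a dynamic program whose state is the entire list.

Zou, Lederer and Rabinowitz (2020), hereafter ZLR, bounded the performance of every rule by requiring supply to match use only on average. From this bound they derived an index strategy. In their simulations, average total life was 1708 days under the Lung Allocation Score and 1839 days under the index, against a bound of 1881 days. They suggested that the remaining gap reflects constraints missing from the bound.

This leaves two questions. What are the missing constraints, and how large a gap do they force? And can a score do as well as a rule that looks at the whole list?

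### 1.2 Previous Studies

The design of point systems has been studied by Bertsimas, Farias and Trichakis (2013) and, in a fluid model, by Ata, Ding and Zenios (2021). For agents whose states evolve, Verloop (2016) proved asymptotic optimality of priority rules under a global attractor condition. The closest work to ours is Gocmen, Lykouris, Sinha and Weng (2025). In discrete time they give an index whose loss per job in a system of size $N$ is $O(N^{-1/2})$ up to logarithms, whatever the number of states. That rate is the same for all models, and it does not say what the optimal rule achieves in a given one.

Finer results are known when types do not evolve. He, Wei and Xu (2026) obtain relative loss $O(1/N)$ with a longest-queue rule under a general position condition. Under a similar condition and without abandonment, Kerimov, Qian, Yang and Yu (2025) show that static priorities have optimal regret. Arnosti, Niazadeh, Nuti and Simon (2026) show that static priorities achieve the optimal competitive ratio $1/2$. Okada (2026) proves exact optimality of an index when values and death rates are ordered alike.

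Three ideas used here come from earlier work. The trade-off between delay and lost admissions that produces the exponent $2/3$ appears in Kim and Randhawa (2018). Waiting time serves as a signal of congestion in Van Mieghem (1995) and in Ashlagi, Leshno, Qian and Saberi (2022). The comparison of a simple rule in a larger market with the optimal rule in a smaller one follows Bulow and Klemperer (1996).

### 1.3 Overview of Model and Results

We keep the Poisson arrivals and Markov health trajectories of ZLR and allow an arbitrary state space. For one organ type we assume bounded transition rates, bounded Lipschitz gains and a positive shadow price. We make no assumption of nondegeneracy, of monotone disease progression or of convex waiting costs.

The missing constraints turn out to have a simple form. In a period of length $\ell$ the number of organs fluctuates by about $\sqrt{\rho\ell}$. Since organs cannot be stored, about that many transplants must be movable into or out of the period. Imposing this for every $\ell$ gives a single-patient problem with value $g(\rho)$. We prove the following.

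1. Every allocation rule falls short of the ZLR bound by at least a constant times $g(\rho)$ (Theorem 3.2).
2. On a list larger by a factor $\rho^\varepsilon$, a randomized score falls short by at most an arbitrarily small multiple of $g(\rho)$, plus $O(1/\rho)$ (Theorem 4.1). Hence scores attain the optimal exponent in each model, down to order $1/\rho$ (Corollary 4.2).
3. With two organ types, there is a model in which every score is polynomially worse than the optimal rule (Theorem 5.1).

The score is tuned to the model, and its constants are large. The results describe what scores can achieve and are not a proposal for clinical use.

Section 2 sets out the model. Sections 3, 4 and 5 state the three results. Section 6 computes rates and compares them with the ZLR index. All proofs are in the Appendix.

## 2. The Waiting List

Patients and organs arrive at an initially empty list as independent Poisson processes with rates $\tau$ and $\rho=\alpha\tau$. The supply ratio $\alpha\in(0,1)$ is fixed, so $\rho$ measures the size of the list.

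Without transplantation, patients' health trajectories are independent copies of a right-continuous Markov jump process $X(s)$, indexed by waiting time. Its state space is standard Borel, with an absorbing state $0$ for death. Patients arrive alive, and $X(s)=0$ for $s\ge T$. We take $T=1$ unless stated otherwise. A transplant in state $i\ne0$ at waiting time $s<T$ gives expected life gain $\mu_i(s)$. We assume:

- **(A1)** Before $T$, the total transition rate out of any state is at most $q$.
- **(A2)** $|\mu_i(s)|\le B$ and $|\mu_i(s)-\mu_i(s')|\le L|s-s'|$ for all $i\neq 0$ and $s,s'<T$.

An *allocation rule* gives each arriving organ to a listed patient or leaves it unused. It may use the whole history and independent randomization. Its value is the limit superior, as $H\to\infty$, of the expected total gain from transplants in $[0,H]$ divided by $\tau H$.

**Definition 2.1.** A patient's *record* is her waiting time and her trajectory so far. Each patient and each organ draws an independent lottery number. A *score* is a measurable function of a patient's record, her number and the organ's number. The organ goes to the patient with the highest positive score, with ties broken by order of listing. If no score is positive, the organ is unused.

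A score uses neither calendar time nor any information about other patients. Apart from its ability to decline organs, it is fair in the sense of ZLR once the record and the lottery number are included in the health state.

## 3. The Gap of the Optimal Rule

### 3.1 Formulation of the Single-Patient Problem

A *stopping rule* is a measurable map $\sigma(x,\omega)\in[0,T)\cup\{\infty\}$ of a trajectory $x$ and an independent random element $\omega$. If $\sigma(x,\omega)=s<\infty$, we require that $x(s)\ne0$ and that $\sigma(x',\omega)=s$ whenever $x'$ agrees with $x$ on $[0,s]$. The value $\infty$ means no transplant. Minima and maxima of stopping rules are stopping rules. Put
$$p(\sigma)=P(\sigma<\infty),\qquad v(\sigma)=E[\mu_{X(\sigma)}(\sigma);\sigma<\infty],\qquad u(a)=\sup\{v(\sigma):p(\sigma)=a\}.$$
The function $u$ is concave on $[0,1]$. Our last assumption says that organs are scarce.

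- **(A3)** The function $u$ has a supergradient $c>0$ at $\alpha$.

Then $c\le B$, and $U=u(\alpha)$ is the upper bound of ZLR. Their transplantation rate $\boldsymbol\Psi$ corresponds to the law of $(\sigma,X(\sigma))$. Every stopping rule satisfies
$$r(\sigma):=U-v(\sigma)-c\,(\alpha-p(\sigma))\ge0. \tag{1}$$
Let $G(\rho)$ be $U$ minus the supremum of the values of all allocation rules. Define $G_{\rm sc}(\rho)\ge G(\rho)$ in the same way for scores.

**Definition 3.1.** A *plan* is a pair of stopping rules $\sigma\le\sigma'$. Its *delay* is $\Delta=\sigma'-\sigma\in[0,\infty]$ if $\sigma<\infty$, and $\Delta=0$ otherwise. Write $\bar p$ and $\bar v$ for the averages of $p$ and $v$ over the two rules. The plan is *$\rho$-buffered* if $\bar p\le\alpha$ and
$$\frac{\rho}{\alpha}\,E\min(\Delta,\ell)\ \ge\ \frac{\sqrt{\rho\ell}}{12}\qquad\text{for all }\ell\ge1/\rho. \tag{2}$$
Let $g(\rho)$ be the infimum of $U-\bar v$ over $\rho$-buffered plans.

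The left side of (2) is the expected number of transplants that leave a period of length $\ell$ when every patient is switched from $\sigma$ to $\sigma'$. The problem defining $g$ involves no waiting list, and it is linear in the law of the plan.

### 3.2 The Lower Bound

**Theorem 3.2.** *With one organ type and under (A1)–(A3), for every $\rho>0$,*
$$G(\rho)\ge\frac{c}{c+2B}\,g(\rho).$$
*The bound also holds for rules that know all arrival times of patients and organs in advance.*

## 4. Allocation Strategy

### 4.1 Performance of Scores

**Theorem 4.1.** *Assume one organ type and (A1)–(A3), and let $\varepsilon,\delta\in(0,1]$. There are constants $C$ and $n_0$, depending only on $\varepsilon,\delta,\alpha,q,B,L$, such that*
$$G_{\rm sc}(\rho)\le\delta\,g(n)+C/n\qquad\text{whenever }n\ge n_0\text{ and }\rho\ge n^{1+\varepsilon}.$$

**Corollary 4.2.** *Under the same assumptions, for each $\varepsilon\in(0,1]$ and all large $\rho$,*
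$$G_{\rm sc}(\rho^{1+\varepsilon})\le G(\rho)+C/\rho,$$
*where $C$ and the threshold for $\rho$ depend only on $\varepsilon,\alpha,q,B,L,c$. Moreover, as $\rho\to\infty$, the exponent*
$$-\frac{\log(F(\rho)+1/\rho)}{\log\rho}$$
*has the same limit inferior for $F=g$, $G$ and $G_{\rm sc}$, and the same limit superior.*

The constants do not depend on the state space. A gap of order $1/\rho$ per patient is a bounded loss per unit time for the whole list.

### 4.2 Construction of the Score

A trajectory is *frozen at $s$* if its state is held fixed from $s$ until $T$. To *truncate* a stopping rule at $T-b$, evaluate it on the trajectory frozen at $T-b$ and lower any finite value above $T-b$ to $T-b$. This gives a stopping rule and preserves order. Freezing changes the trajectory with probability at most $qb$. So truncation changes $p$ by at most $qb$ and $v$ by at most $(2Bq+L)b$.

For the construction and its analysis, measure time in units of $1/n$. The horizon is then $n$, transition rates are at most $q/n$, and the Lipschitz constant is $L/n$. Organs arrive at rate $K=\rho/n\ge n^\varepsilon$.

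**Step 1: the plan.** Choose $\sigma^\circ$ with $p(\sigma^\circ)=\alpha$ and $v(\sigma^\circ)\ge U-1/n$. By an independent lottery, use

- an $n$-buffered plan with $U-\bar v\le g(n)+1/n$, with probability $\delta/2$;
- $(\sigma^\circ,\infty)$, with probability $1/n$;
- $(\infty,\infty)$, with probability $3q/(\alpha n)$;
- $(\sigma^\circ,\sigma^\circ)$ otherwise.

Truncate both rules at $n-3$ and call the result $(\sigma,\sigma')$. On $\{\sigma<\infty\}$ put $\xi=\Delta+1$. Finite values of $\xi$ are at most $n$.

**Step 2: the forecast delay.** On $\{\sigma<\infty\}$, let $D$ be the delay computed on the trajectory frozen at $\sigma$. Unlike $\Delta$, it is known at waiting time $\sigma$. Note that $D=0$ exactly when $\Delta=0$. For $h\in[1,\infty]$ define
$$\Phi_h(\ell)=E[\min(\xi,\ell);\ \sigma<\infty,\ D\le h].$$
Write $\Phi=\Phi_\infty$ and, for finite $h$, $\varphi(h)=\Phi_h(h)$.

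**Step 3: the lanes.** Let $m=\lceil8/\varepsilon\rceil$ and $\lambda=n^{1/m^2}$. For each *level* $k=1,\dots,m^2+1$, put
$$h_{k,0}=1,\qquad h_{k,i+1}=\min\{n,\ \lambda^k\varphi(h_{k,i})\}. \tag{3}$$
Level $k$ has $m+1$ *switches*, with thresholds $h_{k,0},\dots,h_{k,m-1}$ and $\infty$. The total number $J$ of switches depends only on $\varepsilon$. A *lane* is a vector $e\in\{0,1\}^J$.

An organ's lottery assigns it to each lane with probability $\bar p/(\alpha2^J)$, and otherwise to no lane. Each lane therefore receives organs at rate $R=K\bar p/(\alpha2^J)$.

**Step 4: the windows.** Each patient draws a uniform *first lane* $e$. She also draws one of $2J+1$ equally likely tickets: "plain", "use $j$" or "flip $j$", where $j$ is a switch. A patient with $\sigma<\infty$ is *responsive* in each of the following cases.

1. Her ticket is plain.
2. Her ticket is use $j$, $e_j=1$, and $D$ is at most the threshold of $j$.
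3. Her ticket is flip $j$, $D=0$, and an independent coin with success probability $\lambda^{1-k}$ succeeds, where $k$ is the level of $j$.

In case 3 her *second lane* is $e$ with bit $j$ reversed. Otherwise it is $e$.

She then draws $\pi$, which is uniform on $(0,1)$ if she is responsive and uniform on $\{0,1\}$ if not. Her first window is the interval of waiting times $(\sigma,\sigma+\pi]$, in her first lane. If $\pi<1$ and $\sigma'<\infty$, she has a second window $(\sigma'+1,\sigma'+2]$, in her second lane.

**Step 5: the score.** If the patient has an open window in the organ's lane, her score is the time since that window opened. Otherwise it is zero.

The construction can be read as follows. Each lane is a first-come-first-served queue. When it is long, more responsive patients miss their first window and return later or never. So the score reacts to congestion without observing it. The danger is that deferred patients return in bursts, which can build up over repeated deferrals. The switches vary, on every time scale, which delays are in use, and this spreads the bursts out.

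## 5. Matching of Multiple Organ Types

With several organ types, both gains and scores may depend on the type. The ZLR bound then has one supply constraint per type.

Consider the following model with $T=3$ and no transitions before $T$. Patients in states 1 and 2 arrive at rates $2\rho$ and $4\rho$. Organs of types 1 and 2 arrive at rates $3\rho$ and $\rho$. The gains are:

| | Type 1 organ | Type 2 organ |
|---|---|---|
| State 1 | $2(1-s)^+$ | $2(1-(s-2)^2)^+$ |
| State 2 | $1$ | $0$ |

A patient in state 1 should receive either a type 1 organ on arrival or a type 2 organ at waiting time 2. The upper bound is 1 per patient, with shadow price 1 for each type.

**Theorem 5.1.** *In this model $G(\rho)=O(1/\rho)$. There is a constant $c_0>0$ such that $G_{\rm sc}(\rho)\ge c_0\rho^{-2/3}$ for all $\rho\ge1$.*

The reason is that a shortage of type 2 organs should send more new patients to type 1. Under a score, a shortage can only postpone transplants.

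## 6. Comparison of Allocation Strategies

We return to one organ type and the original time units. By Corollary 4.2, exponents can be computed from $g$ alone.

**Proposition 6.1.** *Assume (A1)–(A3). There is $C=C(\alpha,q,B,L)$ such that, whenever $C\rho^{-1/2}\le f\le\min(\alpha,1-\alpha)$,*
$$g(\rho)\le u(\alpha)-\frac{u(\alpha+f)+u(\alpha-f)}2+\frac C{\rho f}.$$
*Consequently $G_{\rm sc}(\rho)\le\rho^{-1/2+o(1)}$. The bound improves to $\rho^{-2/3+o(1)}$ for almost every $\alpha$ satisfying (A3), and to $\rho^{-1+o(1)}$ if $u$ is affine near $\alpha$.*

The ZLR index ranks a pair $(i,s)$ by the largest organ price at which immediate transplantation is optimal. It can be far from the best score.

**Proposition 6.2.** *Fix $\gamma\ge1$. Let there be two live states and no transitions before $T=1$, with $P(X(0)=1)=\alpha$, $\mu_1(s)=3-s^\gamma$ and $\mu_2(s)=1$. Then both $G(\rho)$ and $G_{\rm sc}(\rho)$ equal $\rho^{-\gamma/(\gamma+1)+o(1)}$. The gap of the ZLR index strategy is at least a constant times $\rho^{-1/2}$ for $\rho\ge1$.*

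## 7. Concluding Remarks

With one organ type and under (A1)–(A3), the constraints (2) determine the polynomial order of the gap left open by ZLR, down to $1/\rho$. At that accuracy, knowledge of the rest of the list, and even of future arrival times, is worth no more than enlarging the list by a factor $\rho^\varepsilon$. With two organ types such information can change the exponent.

We have not shown that the factor $\rho^\varepsilon$ can be made polylogarithmic, or that the organ lottery can be removed. A characterization of the optimal gap for several organ types also remains open.

## Appendix: Proofs

We use three standard results.

- **Mecke's formula** (Last and Penrose 2017, Theorem 4.1). The expected sum of a quantity over the patients arriving in $[0,H]$ is $\tau H$ times its expectation for one *typical* patient, added independently at a uniform time.
- **Kunita's inequality** (Applebaum 2009, Theorem 4.4.23). For $\theta\ge2$, a compensated Poisson measure $\tilde N$ with intensity $\nu$, and predictable $Y$,
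$$E\Big|\int Y\,d\tilde N\Big|^\theta\le C_\theta\Big\{E\Big(\int Y^2d\nu\Big)^{\theta/2}+E\int|Y|^\theta d\nu\Big\}.$$
- **The Burkholder–Rosenthal inequality** (Burkholder 1973). For $\theta\ge2$ and martingale differences $d_i$,
$$E\sup_j\Big|\sum_{i\le j}d_i\Big|^\theta\le C_\theta\Big\{E\Big(\sum_iE[d_i^2\mid\mathcal F_{i-1}]\Big)^{\theta/2}+\sum_iE|d_i|^\theta\Big\}.$$

We also need an elementary bound. If $N,N'$ are independent Poisson variables with mean $a\ge1$, their difference has second moment $2a$ and fourth moment $2a+12a^2$. Hölder's inequality gives
$$E|N-N'|\ge\frac{(2a)^{3/2}}{(2a+12a^2)^{1/2}}\ge2\sqrt{a/7}. \tag{4}$$

### A.1 Proof of Theorem 3.2

Fix a rule and $H\ge2/\rho$. Run the rule twice on $[0,H]$, with the same patients and independent organ processes. Let $\sigma^1,\sigma^2$ be the typical patient's waiting times at transplant in the two runs, with value $\infty$ if she is not transplanted by calendar time $H$.

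These are stopping rules, with $\omega$ consisting of everything except her trajectory. This remains true if the rule knows all arrival times. For the plan $(\sigma^1\wedge\sigma^2,\sigma^1\vee\sigma^2)$, the quantity $\bar v$ is the rule's expected gain on $[0,H]$ divided by $\tau H$. Put $d=\alpha-\bar p\ge0$. Each run leaves $\tau Hd$ organs unused in expectation, and (1) gives $cd\le U-\bar v$.

Let $1/\rho\le\ell\le H/2$. Consider the absolute difference between the numbers of organs arriving in $(t,t+\ell]$ in the two runs, and integrate it over $t\in[0,H-\ell]$. A patient contributes at most $2\min(\Delta,\ell)$ to this integral, and an unused organ at most $\ell$. Taking expectations and using (4),
$$\tau E\min(\Delta,\ell)+\tau d\ell\ge\frac{\sqrt{\rho\ell}}{2\sqrt7}\ge\frac{\sqrt{\rho\ell}}6. \tag{5}$$

Let $\sigma_0$ equal $0$ with probability $\alpha$ and $\infty$ otherwise. With probability $\eta=\max\{d/\alpha,(\rho H)^{-1/2}\}$, replace the plan by $(\sigma_0,\infty)$. The left side of (2) becomes
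$$(1-\eta)\tau E\min(\Delta,\ell)+\eta\rho\ell.$$
If $\eta\le1/2$ and $\ell\le H/2$, then (2) follows from (5), because $\eta\rho\ge\tau d$. If $\eta>1/2$ or $\ell>H/2$, the last term alone suffices.

The new plan is therefore $\rho$-buffered, and its value is at least $\bar v-2B\alpha\eta$. Hence
$$g(\rho)\le(1+2B/c)(U-\bar v)+2B(\rho H)^{-1/2}.$$
Taking the limit inferior as $H\to\infty$ proves the theorem. ∎

### A.2 Proof of Theorem 4.1

We use the units and notation of Section 4.2 and take $n$ large. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\varepsilon,\delta,\alpha,q,B,L$. Put $f=P(\sigma<\infty,\xi=\infty)$.

**Lemma A.1.** *The plan satisfies $\bar p\le\alpha$, $P(\sigma=\sigma'<\infty)\ge\alpha/3$, $f\ge\alpha/(2n)$ and*
$$U-\bar v\le\delta g(n)/2+O(1/n). \tag{6}$$
*In particular $R\asymp K$. For $1\le h\le n$,*
$$\alpha/3\le\varphi(h)\le\Phi_h(n)\lesssim\varphi(h),\qquad \varphi(h)\Phi(h)\gtrsim h,\qquad f\,\Phi(n)\gtrsim1. \tag{7}$$

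*Proof.* The claims up to (6) follow from the mixing probabilities, since truncation changes $p$ by at most $3q/n$ and $v$ by $O(1/n)$.

Before truncation, (2) gives $E\min(\Delta,\ell)\ge\delta\alpha\sqrt\ell/24$ for $\ell\ge1$. Outside an event of probability $3q/n$, truncation shortens the delay by at most 3, so the new $\xi$ is at least a third of the old $\Delta$. Thus $\Phi(\ell)\ge\delta\alpha\sqrt\ell/72-q\ell/n$. Since also $\Phi(\ell)\ge f\ell\gtrsim\ell/n$, we obtain
$$\Phi(\ell)\gtrsim\sqrt\ell\qquad(\ell\ge1). \tag{8}$$

Condition on $\omega$ and the record at $\sigma$. By (A1), with probability at least $e^{-q}$ there is no further transition before the horizon, and then $\Delta=D$. If $D$ is finite, then $\Delta\ne D$ requires a transition in $(\sigma,\sigma+D]$, which has probability at most $qD/n$.

So on $\{D\le h\}$, the conditional mean of $\min(\xi,n)$ is at most $1+(1+q)D$, and that of $\min(\xi,h)$ is at least $e^{-q}(1+D)/2$. This proves the first part of (7). Similarly $P(\sigma<\infty,D>h)\le e^q\Phi(h)/h$, and clearly $f\le\Phi(h)/h$.

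For every $\ell\ge1$, (8) now gives
$$\sqrt\ell\lesssim\Phi_h(n)+\ell\{P(\sigma<\infty,D>h)+f\}\lesssim\varphi(h)+\ell\,\Phi(h)/h.$$
Taking $\sqrt\ell$ to be a large constant multiple of $\varphi(h)$ proves the second part. The third follows in the same way from $\sqrt\ell\lesssim\Phi(n)+f\ell$. ∎

#### The spread of a disturbance

Let $\Lambda_e(e',d\xi)$ be $1/\bar p$ times the probability that a patient with first lane $e$ is responsive, has second lane $e'$, and has $\Delta+1\in d\xi$. Its total mass $|\Lambda_e|$, including $\xi=\infty$, is at most $3/\alpha$.

Consider a particle that starts at time 0 and sits in a lane. From lane $e$ it leaves at rate $\Lambda_e(e',d\xi)$, to reappear in lane $e'$ after a time $\xi$. Let $w_{e'e}(t)$ be the probability that it is sitting in $e$ at time $t$ when started in $e'$, with $w_{e'e}(t)=0$ for $t<0$. Its forward equation is $dw_{e'\cdot}/dt=\mathcal Lw_{e'\cdot}$, where
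$$(\mathcal Lx)_e(t)=-|\Lambda_e|\,x_e(t)+\sum_{e'}\int_{[1,\infty)}x_{e'}(t-\xi)\,\Lambda_{e'}(e,d\xi).$$

Put $\beta=1/((2J+1)\bar p)\asymp1$. A *process with threshold $h$* is a compound Poisson process with jump intensity $\beta P(\sigma<\infty,D\le h,\xi\in\cdot)$. Infinite jumps are allowed. For a variable $Y$ in $[0,\infty]$, write $Q_Y(h)=\sup_{x\in\mathbb R}P(x\le Y<x+h)$.

**Lemma A.2.** *Let $S$, $A$ and $Y$ be independent, where $A$ has a density on $[0,t]$ bounded by $F/t$.*

*(a) If $S$ has threshold $\infty$, then $Q_{S(A)}(\ell)\lesssim F\ell/(t\Phi(\ell))$ for $\ell\ge 1$.*

*(b) If $S$ has threshold $h$ and $1\le h\le h'\le\min\{n,t\varphi(h)\}$, then $Q_{S(A)+Y}(h)\lesssim F\,(h/h')\,Q_Y(h')$.*

*Proof.* Let $S$ have threshold $h$. Capping its jumps at $\ell$ gives a process with mean $\beta\Phi_h(\ell)$ per unit time. When $S$ first reaches $\ell$, the capped process is at most $2\ell$. By Wald's identity and the strong Markov property, after any stopping time $S$ spends expected time at most $2\ell/(\beta\Phi_h(\ell))$ in a given interval $[x,x+\ell)$. This proves (a).

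For (b), cut $[0,t]$ whenever $S$ has grown by at least $h'$ since the previous cut. In each completed piece, the jumps capped at $h'$ sum to at least $h'$. By (7), the expected number of pieces is at most
$$1+\beta t\Phi_h(h')/h'\lesssim t\varphi(h)/h'.$$

During a piece that starts at time $a$, the process $S+Y$ can visit $[x,x+h)$ only if $S(a)+Y\in(x-h',x+h)$. Given $S$ up to $a$, this has probability at most $2Q_Y(h')$. Given also $Y$, the expected duration of the visit is at most $2h/(\beta\varphi(h))$.

The expected total time that $S+Y$ spends in $[x,x+h)$ during $[0,t]$ is thus $\lesssim t(h/h')Q_Y(h')$. Multiplying by $F/t$ proves (b). ∎

**Lemma A.3.** *The function $w=\sum_{e',e}w_{e'e}$ is at most $2^J$ and satisfies $\int w^2\lesssim n^{\varepsilon/2}$.*

*Proof.* Fix the starting lane. Let $Z(a)$ be the time at which the particle has been sitting for a total duration $a$. By Step 4 we can write
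$$Z(a)=a+S_0(a)+\sum_j\{F_j(a)+S_j(A_j(a))\}.$$
Here $S_0$ has threshold $\infty$, and $S_j$ has the threshold of switch $j$. The Poisson process $F_j$ counts the flips of bit $j$, and its rate is $\asymp\lambda^{1-k}$ at level $k$. These processes are all independent. Finally, $A_j(a)$ is the part of $[0,a]$ during which bit $j$ equals 1.

We claim that
$$Q_{Z(a)}(1)\lesssim n^{3/m}a^{-2}\qquad(\lambda\le a\le\lambda/f). \tag{9}$$
Choose $k$ with $t:=\lambda^k\le a<\lambda t$. Since $f\gtrsim1/n$, we have $k\le m^2+1$. The sequence $h_i=h_{k,i}$ is nondecreasing and lies in $[1,n]$. So $h_{i+1}\le n^{1/m}h_i$ for some $i\le m-1$. For this $i$,
$$\Phi(h_i)\gtrsim n^{-1/m}\,t/\lambda. \tag{10}$$
Indeed, if $h_{i+1}=t\varphi(h_i)$, then (7) gives $\Phi(h_i)\gtrsim th_i/h_{i+1}$. If $h_{i+1}=n$, then concavity and (7) give $\Phi(h_i)\ge n^{-1/m}\Phi(n)\gtrsim n^{-1/m}/f$, and $1/f\ge t/\lambda$.

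Condition on the counts $F_j(t)$ for the switches of level $k$. Their means are $\asymp\lambda$, so all are positive except with probability smaller than any power of $1/n$. Given $F_j(t)=F\ge1$, the variable $A_j(t)/t$ is a sum of between 1 and $F$ of the $F+1$ uniform spacings. It therefore has a beta density bounded by $F$.

The counts also determine the level $k$ bits at sitting time $t$. Hence $Z(a)$ is the sum of the variables $S_j(A_j(t))$ of level $k$ and a conditionally independent remainder. Adding an independent variable does not increase $Q$.

Apply Lemma A.2(b) in turn to the switches with thresholds $h_0,\dots,h_{i-1}$, taking $h'=h_1,\dots,h_i$. This is permitted by (3). Then apply Lemma A.2(a), with $\ell=h_i$, to the switch with threshold $\infty$. The ratios telescope. Averaging over the independent counts and using (10),
$$Q_{Z(a)}(1)\lesssim\frac{\lambda^m}{t\Phi(h_i)}\lesssim\frac{\lambda^{m+3}n^{1/m}}{a^2}.$$
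Since $\lambda^{m+3}\le n^{2/m}$, this proves (9).

Let $\psi(s)$ be the probability that the particle is sitting at time $s$. Its rate of leaving is bounded, so
$$\psi(s)\lesssim\int_s^{s+1}\psi=\int_0^\infty P(s\le Z(a)<s+1)\,da.$$
As a function of $s$, the last integrand has squared $L^2$ norm at most $Q_{Z(a)}(1)$. The infinite jumps of $S_0$ give $Q_{Z(a)}(1)\le e^{-\beta fa}$. Split the integral at $a=\lambda$ and $a=\lambda/f$. Minkowski's inequality and (9) yield
$$\|\psi\|_2\lesssim\lambda+n^{3/(2m)}\log n+f^{-1}e^{-\beta\lambda/2}\lesssim n^{2/m}\le n^{\varepsilon/4}.$$
Summing over starting lanes completes the proof. ∎

#### The lanes under the score

We describe each lane by its offered waiting time, as is usual for queues with impatience. Take the windows in order of opening. The patient *claims* the first later organ of the lane not already claimed, provided that she is still listed and her window is still open when it arrives. By induction, these claims are exactly the allocations made by the score.

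Let $W_e(t)$ be the time from $t$ to the next organ of lane $e$ not claimed by a window opened by $t$. It decreases at unit rate. When it reaches 0, an organ is *wasted*. At each claim or waste it increases by the lane's next interarrival time. We write these times as $\zeta_i/R$, with $\zeta_i$ standard exponential.

Suppose that a patient reaches waiting time $\sigma$ at calendar time $t$, with first lane $e$. Call her *kept* if $\pi\ge\min\{W_e(t-),1\}$, and *deferred* otherwise. A kept patient makes a *demand* in lane $e$ at time $t$. A deferred patient makes a demand in her second lane at time $t+\xi$, if $\xi<\infty$.

Every claim comes from a demand. A demand can fail to be a claim in only two ways:

- it meets $W>1$, which we call an *overflow*;
- the patient dies within two time units after $\sigma$ or $\sigma'$.

Let $N^w$ and $N^o$ be the vectors counting wastes and overflows in the lanes.

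**Lemma A.4.** *As $H\to\infty$, $\ E\sum_e\{N^w_e(H)+N^o_e(H)\}\le O(RH/n)+o(H)$.*

*Proof.* **(i) The equation of motion.** Put $x_e=R(W_e-\frac12)$ and $\hat x_e=\min(x_e,R/2)$, both zero before time 0.

The times at which patients reach $\sigma$, marked with their full trajectories and lotteries, form a Poisson process. After time $n$, its intensity in each lane is $R/\bar p$ times the law of the mark restricted to $\{\sigma<\infty\}$. Before time $n$ it is at most this. The process $W_e(t-)$ is predictable when all organ arrivals are placed in the initial $\sigma$-field.

A responsive patient is kept with probability $\frac12-\hat x_e(t-)/R$, and any other with probability $\frac12$. The second lane, like the first, is uniform and independent of $(\sigma,\sigma')$. So if the Poisson process is replaced by its intensity, the rate of demands in lane $e$ at a time $t\ge2n$ becomes
$$\frac R{\bar p}\cdot\frac{p(\sigma)+p(\sigma')}2+(\mathcal L\hat x)_e(t)=R+(\mathcal L\hat x)_e(t).$$
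Consequently
$$dx=\mathcal L\hat x\,dt+dM+dN^w-dN^o+d\Xi. \tag{11}$$

The noise $M$ has two parts. The first is the demand count with the Poisson process replaced by its compensated version. The second is the sum of $\zeta_i-1$ over claims and wastes.

The remainder $\Xi$ collects the initial value, a bounded correction on $[0,2n]$, and the demands lost through death. By (A1), its expected total variation on $[0,H]$ is $O(RH/n)+o(H)$.

**(ii) The linear system is small.** Define
$$z_e(t)=\sum_{e'}\int_{[0,t]}w_{e'e}(t-s)\,dM_{e'}(s),$$
so that $dz=\mathcal Lz\,dt+dM$. Let $\theta=8/\varepsilon$. We show that, uniformly in $t$,
$$\|z_e(t)\|_\theta\lesssim(Rn^{\varepsilon/2})^{1/2}. \tag{12}$$

For fixed $t$, the first part of $M$ contributes a compensated Poisson integral. Its integrand at time $s$ is predictable and at most $w(t-s)+w(t-s-\xi)$. Kunita's inequality and Lemma A.3 give the required bound.

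The second part contributes, for each lane $e'$, a sum $\sum_iw_{e'e}(t-s_i)(\zeta_i-1)$, where $s_i$ is the time at which $\zeta_i$ is added. This time is determined by the patients, the organs of the other lanes and the earlier interarrival times of lane $e'$. The sum is therefore a martingale transform. By the Burkholder–Rosenthal inequality, its squared $L^\theta$ norm is $\lesssim\|\sum_iw(t-s_i)^2\|_{\theta/2}$.

Each $s_i$ belongs to one of three Poisson processes with intensity $O(R)$: the organ arrivals, the times at which patients reach $\sigma$, and the times at which they reach $\sigma'+1$. By Kunita's inequality, the last norm is $\lesssim1+R\int w^2$. This proves (12).

Divide time into cells of length $1/R$. The number of points of these three processes in a cell has bounded moments. So does the oscillation of $M$ over a cell, by the Burkholder–Rosenthal inequality. From $dz=\mathcal Lz\,dt+dM$, it follows that (12) also holds for the supremum of $|z_e|$ over a cell.

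Call a cell *bad* if $|z_e|>R/4$ somewhere in it for some $e$, and *good* otherwise. Since $R\gtrsim n^\varepsilon$, Markov's inequality gives
$$P(\text{a given cell is bad})\lesssim(n^{\varepsilon/2}/R)^{\theta/2}\lesssim n^{-2}. \tag{13}$$

**(iii) Comparison of the two systems.** We use an $L^1$ contraction argument of the kind familiar for order-preserving conservation laws (Crandall and Tartar 1980). Put $y=x-z$ and $\hat y=\hat x-z$. By (11),
$$dy=\mathcal L\hat y\,dt+dN^w-dN^o+d\Xi.$$
We follow $\sum_e|y_e|$ over $[0,H]$.

First consider the drift. In a good cell, either $y_e=\hat y_e$ or both are positive, so $\operatorname{sgn}(y_e)\hat y_e=|\hat y_e|$. The first term of $\mathcal L$ then reduces $|y_e|$ at rate $|\Lambda_e||\hat y_e|$. Over all of $[0,H]$, the delayed terms add at most $\sum_e|\Lambda_e|\int_0^H|\hat y_e|$. The total effect of the drift is therefore at most
$$2\sum_e|\Lambda_e|\int_{\rm bad}|\hat y_e|\,dt\lesssim\sum_e\int_{\rm bad}(R+|z_e|)\,dt.$$

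Next consider the jumps, taking $R\ge4$. Just before a waste in a good cell, $x_e=-R/2$, so $y_e\le-R/4$. Just before an overflow in a good cell, $x_e>R/2$, so $y_e\ge R/4$. In both cases the jump reduces $|y_e|$ by 1. In a bad cell, such a jump increases $|y_e|$ by at most 1.

The sum $\sum_e|y_e|$ starts at zero and stays nonnegative. Hence the number of wastes and overflows in good cells is at most the sum of three terms: their number in bad cells, the drift bound above, and the total variation of $\Xi$. By the Cauchy–Schwarz inequality, (12) and (13), the first two have expectation $O(R/n)$ per unit time. This proves the lemma. ∎

#### Completion of the proof

Consider a typical patient arriving in $[0,H]$. Let $\sigma^*$ be $\sigma$ if she is kept and $\sigma'$ otherwise. Let $\sigma^{**}$ be the opposite choice. She has no effect on the lanes before $\sigma$, so whether she is kept depends only on her record at $\sigma$ and on randomness independent of her trajectory. Thus $\sigma^*$ and $\sigma^{**}$ are stopping rules, and by (1),
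$$r(\sigma^*)\le r(\sigma^*)+r(\sigma^{**})=r(\sigma)+r(\sigma').$$

The lanes receive $\bar p$ organs per patient. Each organ that is not wasted goes to a patient with $\sigma^*<\infty$. So Lemma A.4 gives $p(\sigma^*)\ge\bar p-O(1/n)$ for large $H$.

Her actual gain is within $2L/n$ of the gain at $\sigma^*$, unless she overflows or has a transition within two time units after $\sigma$ or $\sigma'$. By Lemma A.4 and (A1), these exceptions have probability $O(1/n)$. Transplants in $(H,H+n]$ are negligible as $H\to\infty$. Up to $O(1/n)$, the gap of the score is therefore at most
$$r(\sigma^*)+c(\alpha-p(\sigma^*))\le r(\sigma)+r(\sigma')+c(\alpha-\bar p)+O(1/n)\le2(U-\bar v)+O(1/n).$$
Now (6) proves the theorem. ∎

### A.3 Proof of Corollary 4.2

For the first claim, apply Theorem 4.1 with $\delta=c/(c+2B)$ and then Theorem 3.2. For the exponents, note that $\delta g\le G\le G_{\rm sc}$, while
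$$G_{\rm sc}(n^{1+\varepsilon})+n^{-1-\varepsilon}\le(C+1)(g(n)+1/n).$$
Take logarithms, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 5.1

Assign a credit of 1 to every organ and to every patient in state 1. Define the *loss* of a transplant as the credits of its organ and patient minus its gain. An unused organ or an untransplanted patient loses its credit. All losses are nonnegative, and credits accrue at rate $6\rho=\tau$. So the value of a rule is 1 minus its loss per unit time divided by $6\rho$.

**A rule with bounded loss per unit time.** Let the $i$th type 2 organ issue token $i$. An arriving patient in state 1 takes the oldest outstanding token, if there is one. The holder of token $i$ receives type 2 organ number $i+\lceil2\rho\rceil$ if she is on the list when it arrives. Type 1 organs go, first-come-first-served, to state 1 patients without tokens, and otherwise to state 2 patients.

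The tokens form an M/M/1 queue with rates $\rho$ and $2\rho$, so a token's wait has second moment $O(\rho^{-2})$. Let $s_i$ be the arrival time of the holder's designated organ minus her own arrival time. It is a sum of $\lceil2\rho\rceil$ exponential variables of rate $\rho$, less the token's wait. Hence $E(s_i-2)^2=O(1/\rho)$. The holder and her organ together lose at most $2(s_i-2)^2$, whether or not the transplant takes place.

A state 1 patient without a token waits no longer than in an M/M/1 queue with rates $2\rho$ and $3\rho$. Her expected loss is $O(1/\rho)$.

After time 3, a type 1 organ is unused only if the preceding three time units contained no more state 2 patients than type 1 organs. This has exponentially small probability. The total loss per unit time is thus $O(1)$.

**The lower bound for scores.** Fix a score and all lottery numbers. If one list is contained in another, this remains true after both are offered the same organ. Indeed, if the recipient in the larger list belongs to the smaller one, she is the recipient there too. Adding an organ can therefore only shrink all later lists.

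Call a state 1 patient *late* if she is still listed at waiting time 1. Her *due date* is her arrival time plus 2. For an interval $I$ of length $\ell\ge1/\rho$, let $Z(I)$ be the number of type 2 organs in $I$ minus the number of late patients due in $I$.

Adding a type 2 organ in $I$ increases $Z(I)$ by at least 1. Represent these organs as the first $N$ terms of an independent sequence of times and lottery numbers, with $N$ Poisson of mean $\rho\ell$. Resampling $N$ and applying (4) gives $E|Z(I)|\ge\sqrt{\rho\ell/7}$.

Now integrate $|Z(I)|$ over the position of $I$. A late patient who receives a type 2 organ at waiting time $s$ contributes, together with that organ, at most $2|s-2|$. The loss of this transplant is $2(s-2)^2$. Every other late patient or type 2 organ contributes at most $\ell$ and carries a loss of at least 1.

Let $\Gamma$ be the limit inferior of the expected loss per unit time. The Cauchy–Schwarz inequality gives
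$$\sqrt{\rho\ell/7}\le\sqrt{2\rho\Gamma}+\ell\,\Gamma.$$
With $\ell=\rho^{1/3}$, this forces $\Gamma$ to be at least a constant times $\rho^{1/3}$. Dividing by $6\rho$ proves the theorem. ∎

### A.5 Proof of Proposition 6.1

Put $b=1/(\rho f)$, so that $b\le f/C^2$. Choose $\sigma_\pm$ with $p(\sigma_\pm)=\alpha\pm f$ and $v(\sigma_\pm)\ge u(\alpha\pm f)-b$, and truncate both at $1-2b$. Let $\sigma$ be their minimum. Let $\sigma'$ be their maximum plus $b$ if this is finite and the patient is then alive, and $\infty$ otherwise. With probability $2qb/\alpha$, replace the pair by $(\infty,\infty)$.

Then $\bar p\le\alpha$, and $\bar v$ is within $O(b)$ of $(u(\alpha+f)+u(\alpha-f))/2$. For large $C$ we have $P(\Delta\ge b)\ge\alpha/2$ and $P(\Delta=\infty)\ge f$. The left side of (2) is therefore at least
$$\max\{\rho\min(b,\ell)/2,\ \rho f\ell\}.$$
For $\ell\le b$ the first term gives (2). For $\ell>b$ the geometric mean of the two terms is $\sqrt{\rho\ell/2}$, which gives (2) again. This proves the bound on $g$.

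For the three rates, take $f=C\rho^{-1/2}$, $f=\rho^{-1/3}$ and $f$ a small constant, respectively, and apply Corollary 4.2. Here we use that a concave function is locally Lipschitz, and that its second difference is $O(f^2)$ at almost every point. ∎

### A.6 Proof of Proposition 6.2

Here $U=3\alpha$, and (A3) holds with $c=2$. We have
$$r(\sigma)=E[\sigma^\gamma;X(0)=1,\sigma<\infty]+P(X(0)=1,\sigma=\infty)+P(X(0)=2,\sigma<\infty).$$
For a $\rho$-buffered plan, put $\chi=2(U-\bar v)\ge r(\sigma)+r(\sigma')$. Jensen's inequality gives $E\min(\Delta,\ell)\le\chi^{1/\gamma}+\chi\ell$. Applying (2) with $\ell=\rho^{(\gamma-1)/(\gamma+1)}$ shows that $\chi$ is at least a constant times $\rho^{-\gamma/(\gamma+1)}$.

Conversely, let $b=\rho^{-1/(\gamma+1)}<1$. In state 2 use $(\infty,\infty)$. In state 1 use $(0,\infty)$ with probability $b^\gamma$ and $(0,b)$ otherwise. The left side of (2) is at least $\max\{\rho\min(b,\ell),\rho b^\gamma\ell\}$, so this plan is $\rho$-buffered, as in Section A.5. It has $U-\bar v=O(b^\gamma)$. Thus $g(\rho)$ has exact order $\rho^{-\gamma/(\gamma+1)}$, and Corollary 4.2 gives the first claim.

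Since gains never increase along a trajectory, the ZLR index of $(i,s)$ is $\mu_i(s)$. The index strategy therefore serves state 1 first, in last-come-first-served order. A patient in state 1 is never transplanted if, throughout her unit of waiting time, the number of later state 1 arrivals stays at least as large as the number of later organs.

The difference of these two counts is a simple symmetric random walk with jump rate $2\rho$. By the reflection principle, it stays nonnegative for one time unit with probability of order $\rho^{-1/2}$. The formula for $r$ and (1) give the second claim. ∎
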